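\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\PZ}{\mathbf{P}_Z}
\newcommand{\MZ}{\mathbf{M}_Z}
\newcommand{\DZ}{\mathbf{D}_Z}

\title{\Large\textbf{The First-stage F Statistic with Many Weak Instruments:\\ An Elementary Proof of Asymptotic Normality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
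\noindent When the number of instruments grows in proportion to the sample size, the first-stage $F$ statistic is asymptotically normal, and Chi-squared critical values generally give the wrong size. Huang, Wang and Yao derive this result from a joint central limit theorem for sesquilinear forms. We give a short direct proof under the same assumptions. Replacing one error by an independent copy yields a differential equation for the characteristic function of the leading term, and a single Taylor remainder has to be bounded. The proof uses no central limit theorem, martingale, truncation of the errors or delta method. It allows skewed errors with only four moments, unbalanced instruments and a degenerate limit.
\end{abstract}

\noindent JEL Classification numbers: C12, C26

\section{Introduction}\label{sec:intro}

Applied researchers usually judge their instruments by comparing the first-stage $F$ statistic with the critical values of \citet{SY}, which come from a noncentral Chi-squared limit. \citet[hereafter HWY2023]{HWY} showed that this approximation fails when the number of instruments is a nonvanishing fraction of the sample size. Their main theorem states that the recentered and rescaled statistic is then asymptotically normal, with a variance that depends on this fraction, on the leverages and on the kurtosis of the errors.

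The difficulty lies in a central limit theorem (CLT) for a quadratic form whose diagonal is not negligible, in variables that have only four moments. Two routes to it are in use. HWY2023 apply the delta method to the joint CLT of \citet{WSY}, which is proved by the method of moments and builds on the graph enumeration of \citet{BY}. The shorter route is through martingales. \citet[Theorem 2.1]{BGK} prove in this way that a quadratic form in i.i.d.\ variables with four moments is asymptotically normal if the spectral norm of its matrix is small relative to the Frobenius norm. \citet{Steinberger} adapts their argument to the $F$ statistic under local alternatives; for the null distribution of $F$ with many regressors, see \citet{Calhoun} and \citet{Anatolyev}. This route needs the martingale CLT and a verification of its two hypotheses. It also needs a separate estimate for the triangular part of the matrix, which enters the conditional variance and does not inherit a bounded spectral norm.

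In this paper, we prove the theorem of HWY2023 directly. An exact identity reduces $F$ to one quadratic form. We then replace one error at a time by a single independent copy $w$, and average over $w$ with the whole sample held fixed. This has two consequences. First, the main term is an explicit quadratic polynomial in the errors, so the usual variance formula shows that it is nearly constant. Second, the remainder is bounded by a product of two independent factors, so four moments and dominated convergence suffice. These two short estimates take the place of checking the hypotheses of the martingale CLT. That theorem itself is replaced by a one-line differential equation, and no triangular matrix appears. The only limit theorems we use are dominated convergence, L\'evy's continuity theorem and Slutsky's lemma.

Our argument belongs to the literature on the method of \citet{Stein}, in the characteristic function form due to \citet{Tikhomirov}. The closest precedent is \citet[Proposition 3.1]{Chatterjee}, who treats quadratic forms in random signs by resampling coordinates and bounding the variance of a second quadratic form. We follow that plan. His general bound involves third moments of the increments, which would require six error moments here. Related arguments under four moments cover forms with zero diagonal \citep{SZ,Solvsten,KSS}, and \citet{DE} allow a diagonal for sub-Gaussian variables. Our replacement identity is a Stein coupling in the sense of \citet{CR}, who also consider couplings for quadratic forms. Thus neither the limit theorem nor the general method is new. Our contribution is a short, complete argument that handles the diagonal under the original assumptions.

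Section \ref{sec:model} fixes the model and the notation. Section \ref{sec:main} states the theorem and its consequence for the size of the classical test, and Section \ref{sec:con} concludes. All proofs are in Section \ref{sec:proofs}.

\section{Model setup}\label{sec:model}

Only the first stage of the instrumental variables model matters here. It is
\begin{equation}
\Y=\Z\pi+\vv ,
\end{equation}
where $\Y$ is the $n\times1$ endogenous regressor and $\Z$ is an $n\times K_n$ matrix of instruments of rank $K_n<n$. The entries of $\vv=(v_1,\dots,v_n)'$ have mean zero and variance $\sigma_{vv}^2>0$. We treat $\Z$ as nonrandom; Remark \ref{rem:random} covers random instruments. Let $\PZ=\Z(\Z'\Z)^{-1}\Z'$ have entries $P_{jk}$, and put $\MZ=\mathbf{I}_n-\PZ$ and $\DZ=\mathrm{diag}(P_{11},\dots,P_{nn})$. The first-stage $F$ statistic and the concentration parameter are
\begin{equation}
F=\frac{\Y'\PZ\Y/K_n}{\Y'\MZ\Y/(n-K_n)},\qquad
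\mu_n^2=\frac{\pi'\Z'\Z\pi}{\sigma_{vv}^2}.
\end{equation}
If the denominator of $F$ vanishes, $F$ may be given any value. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

\section{Asymptotic normality and the size of the classical $F$ test}\label{sec:main}

We keep the two assumptions of HWY2023, the first of which goes back to \citet{Bekker}.

\begin{assumption}\label{a1}
The ratio $\alpha_n=K_n/n$ converges to some $\alpha\in(0,1)$.
\end{assumption}

\begin{assumption}\label{a2}
The errors $v_1,v_2,\dots$ are i.i.d., and $\E(v_1^4)<\infty$.
\end{assumption}

\begin{theorem}[HWY2023, Theorem 1]\label{thm}
Let Assumptions \ref{a1} and \ref{a2} hold, let $\mu_n^2/K_n\to0$, and let $n^{-1}\sum_{j=1}^nP_{jj}^2\to\omega$. Then
\begin{equation}
\sqrt n\left(F-1-\frac{\mu_n^2}{K_n}\right)\stackrel{d}{\to}N(0,\sigma_F^2),\qquad
\sigma_F^2=\frac{(\omega-\alpha^2)\E(v_1^4)+(2\alpha-3\omega+\alpha^2)\sigma_{vv}^4}{\alpha^2(1-\alpha)^2\sigma_{vv}^4}.
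\end{equation}
\end{theorem}

The case $\sigma_F^2=0$ is included, with $N(0,0)$ read as the point mass at zero.

The classical test of $\mu_n^2\le\mu_0^2$ at level $\tau\in(0,1)$ rejects when $K_nF>q_\tau$, where $q_\tau$ is the $(1-\tau)$-quantile of the noncentral distribution $\chi^2_{K_n}(\mu_0^2)$. Theorem \ref{thm} gives its rejection probability at the boundary of the null. Below, $\Phi$ is the standard normal distribution function.

\begin{corollary}[HWY2023, Corollary 1]\label{cor}
Under the conditions of Theorem \ref{thm}, if $\mu_n^2=\mu_0^2$ and $\sigma_F^2>0$, then
\[
\mathbb{P}(K_nF>q_\tau)\to\Phi\left(\sqrt{\frac{2}{\alpha\sigma_F^2}}\;\Phi^{-1}(\tau)\right).
\]
If $\omega=\alpha^2$ or $\E(v_1^4)=3\sigma_{vv}^4$, the limit is $\Phi\big(\sqrt{1-\alpha}\,\Phi^{-1}(\tau)\big)$, which exceeds $\tau$ for $\tau<1/2$.
\end{corollary}

\begin{remark}\label{rem:random}
Theorem \ref{thm} also holds if $\Z$ is random and independent of $\vv$, with $\mu_n^2/K_n\to0$ and $n^{-1}\sum_jP_{jj}^2\to\omega$ in probability for a constant $\omega$. Indeed, every subsequence has a further subsequence along which both limits hold almost surely. Along it, the proof applies conditionally on $\Z$, and dominated convergence removes the conditioning from the characteristic function.
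\end{remark}

\section{Conclusion}\label{sec:con}

The normal limit of the first-stage $F$ statistic with many instruments follows from one replacement identity and one variance bound. Apart from computing the limiting variance, the normal approximation uses only that the leverages are bounded and that $\PZ-\DZ$ has bounded spectral norm. The argument relies on independence across observations, and we make no claim about clustered or serially correlated errors.

\begin{thebibliography}{99}

\bibitem[Anatolyev(2012)]{Anatolyev}
Anatolyev, S. (2012). Inference in regression models with many regressors. \emph{Journal of Econometrics} 170, 368--382.

\bibitem[Bai and Yao(2008)]{BY}
Bai, Z. and J. Yao (2008). Central limit theorems for eigenvalues in a spiked population model. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 44, 447--474.

\bibitem[Bekker(1994)]{Bekker}
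Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.

\bibitem[Bhansali et~al.(2007)]{BGK}
Bhansali, R. J., L. Giraitis, and P. S. Kokoszka (2007). Convergence of quadratic forms with nonvanishing diagonal. \emph{Statistics \& Probability Letters} 77, 726--734.

\bibitem[Calhoun(2011)]{Calhoun}
Calhoun, G. (2011). Hypothesis testing in linear regression when $k/n$ is large. \emph{Journal of Econometrics} 165, 163--174.

\bibitem[Chatterjee(2008)]{Chatterjee}
Chatterjee, S. (2008). A new method of normal approximation. \emph{Annals of Probability} 36, 1584--1610.

\bibitem[Chen and R\"ollin(2010)]{CR}
Chen, L. H. Y. and A. R\"ollin (2010). Stein couplings for normal approximation. arXiv:1003.6039.

\bibitem[Dicker and Erdogdu(2017)]{DE}
Dicker, L. H. and M. A. Erdogdu (2017). Flexible results for quadratic forms with applications to variance components estimation. \emph{Annals of Statistics} 45, 386--414.

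\bibitem[Huang et~al.(2023)]{HWY}
Huang, Z., C. Wang, and J. Yao (2023). The first-stage F test with many weak instruments. arXiv:2302.14423.

\bibitem[Kline et~al.(2020)]{KSS}
Kline, P., R. Saggio, and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

\bibitem[Shao and Zhang(2019)]{SZ}
Shao, Q.-M. and Z.-S. Zhang (2019). Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Annals of Probability} 47, 61--108.

\bibitem[S{\o}lvsten(2020)]{Solvsten}
S{\o}lvsten, M. (2020). Robust estimation with many instruments. \emph{Journal of Econometrics} 214, 495--512.

\bibitem[Stein(1972)]{Stein}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability} 2, 583--602.

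\bibitem[Steinberger(2016)]{Steinberger}
Steinberger, L. (2016). The relative effects of dimensionality and multiplicity of hypotheses on the F-test in linear regression. \emph{Electronic Journal of Statistics} 10, 2584--2640.

\bibitem[Stock and Yogo(2005)]{SY}
Stock, J. H. and M. Yogo (2005). Testing for weak instruments in linear IV regression. In \emph{Identification and Inference for Econometric Models}, 80--108. Cambridge University Press.

\bibitem[Tikhomirov(1980)]{Tikhomirov}
Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications} 25, 790--809.

\bibitem[Wang et~al.(2014)]{WSY}
Wang, Q., Z. Su, and J. Yao (2014). Joint CLT for several random sesquilinear forms with applications to large-dimensional spiked population models. \emph{Electronic Journal of Probability} 19(103), 1--28.

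\end{thebibliography}

\section{Proofs of main results}\label{sec:proofs}

Rescaling $\Y$ changes neither $F$ nor $\mu_n^2$, so we take $\sigma_{vv}^2=1$. Write $\gamma=\E(v_1^3)$ and $\kappa=\E(v_1^4)\ge1$. For a symmetric matrix $\C$, the variable $\vv'\C\vv-\tr\,\C$ is the sum of the uncorrelated, mean-zero terms $C_{jj}(v_j^2-1)$ and $2C_{jk}v_jv_k$, $j<k$. Hence
\begin{equation}\label{eq:var}
\E(\vv'\C\vv)=\tr\,\C,\qquad \Var(\vv'\C\vv)\le(\kappa+1)\,\tr(\C^2).
\end{equation}

\subsection{Proof of Theorem \ref{thm}}

The leading term of $F$ is a single quadratic form, which we treat first.

\begin{lemma}\label{lem}
Under the conditions of Theorem \ref{thm},
\[
Q_n=\frac{\vv'(\PZ-\alpha_n\mathbf{I}_n)\vv}{\sqrt n}\stackrel{d}{\to}N(0,s^2),\qquad
s^2=(\kappa-1)(\omega-\alpha^2)+2(\alpha-\omega).
\]
\end{lemma}

\begin{proof}
Put $d_j=P_{jj}-\alpha_n$, $\dd=(d_1,\dots,d_n)'$, $\B=\PZ-\DZ$ and $L_j=(\B\vv)_j$. Then $|d_j|\le1$, and $\|\B\|\le1$ because $\PZ$ and $\DZ$ both lie between $\mathbf{0}$ and $\mathbf{I}_n$ in the semidefinite order. Since $\B$ has zero diagonal, $L_j$ does not involve $v_j$. Since $\sum_jd_j=0$,
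\begin{equation}\label{eq:Q}
Q_n=\frac1{\sqrt n}\sum_{j=1}^n\big\{d_j(v_j^2-1)+v_jL_j\big\}.
\end{equation}

\emph{Step 1: replacing one error.} Let $w$ be a copy of $v_1$ independent of $\vv$. Replacing $v_j$ by $w$ preserves the law of $\vv$. It turns the $j$th term in braces into $X_j$, and $Q_n$ into $Q_n+\Delta_j/\sqrt n$, where
\[
X_j=d_j(w^2-1)+wL_j,\qquad \Delta_j=d_j(w^2-v_j^2)+2(w-v_j)L_j .
\]
Therefore, for real $t$,
\begin{equation}\label{eq:swap}
\E\big(Q_ne^{\ii tQ_n}\big)=\frac1{\sqrt n}\sum_{j=1}^n\E\big(X_j\,e^{\ii tQ_n}\,e^{\ii t\Delta_j/\sqrt n}\big).
\end{equation}
Averaging over $w$ gives
\[
\E(X_j\mid\vv)=0,\qquad \E(X_j\Delta_j\mid\vv)=(\kappa-1)d_j^2+3\gamma d_jL_j+2L_j^2 .
\]
Expand the last factor in \eqref{eq:swap} as $e^{\ii x}=1+\ii x+r(x)$, where $|r(x)|\le2|x|\min(1,|x|)$. The constant term contributes nothing, so
\begin{equation}\label{eq:key}
\E\big(Q_ne^{\ii tQ_n}\big)=\ii t\,\E\big(V_ne^{\ii tQ_n}\big)+R_n(t),
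\end{equation}
with
\[
V_n=\frac{(\kappa-1)\dd'\dd+3\gamma\,\dd'\B\vv+2\,\vv'\B^2\vv}{n},\qquad
|R_n(t)|\le\frac1{\sqrt n}\sum_{j=1}^n\E\big|X_j\,r(t\Delta_j/\sqrt n)\big| .
\]

\emph{Step 2: the main term.} We have
\[
\frac{\dd'\dd}{n}=\frac1n\sum_jP_{jj}^2-\alpha_n^2\to\omega-\alpha^2,\qquad
\frac{\tr(\B^2)}{n}=\alpha_n-\frac1n\sum_jP_{jj}^2\to\alpha-\omega,
\]
so $\E V_n\to s^2$. Also $\Var(\dd'\B\vv)=\|\B\dd\|^2\le n$, and $\Var(\vv'\B^2\vv)\le(\kappa+1)n$ by \eqref{eq:var}. Thus $\Var(V_n)=O(1/n)$, and $\E|V_n-s^2|\to0$.

\emph{Step 3: the remainder.} The variables $U_j=2+w^2+v_j^2$ and $\Lambda_j=1+|L_j|$ are independent, and both $|X_j|$ and $|\Delta_j|$ are at most $U_j\Lambda_j$. The $j$th column $\mathbf{b}$ of $\B$ has norm at most one, so \eqref{eq:var} with $\C=\mathbf{b}\mathbf{b}'$ gives $\E L_j^4\le\kappa+2$. Hence $\E\Lambda_j^3\le\E\Lambda_j^4\le8(\kappa+3)$. Fix $T>0$. Using $\min(1,x\Lambda_j)\le\Lambda_j\min(1,x)$ for $x\ge0$, and then independence, we obtain
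\[
\sup_{|t|\le T}|R_n(t)|
\le\frac{2T}{n}\sum_{j=1}^n\E\Big[\Lambda_j^3\,U_j^2\min\Big(1,\frac{TU_j}{\sqrt n}\Big)\Big]
\le16(\kappa+3)\,T\;\E\Big[U_1^2\min\Big(1,\frac{TU_1}{\sqrt n}\Big)\Big].
\]
Since $\E U_1^2<\infty$, the right side tends to zero by dominated convergence.

\emph{Step 4: the differential equation.} Let $\varphi_n(t)=\E e^{\ii tQ_n}$, so that $\varphi_n'(t)=\ii\,\E(Q_ne^{\ii tQ_n})$. By \eqref{eq:key} and Steps 2 and 3,
\[
\big|\varphi_n'(t)+s^2t\,\varphi_n(t)\big|\le|t|\,\E|V_n-s^2|+|R_n(t)|\to0
\]
uniformly on $[-T,T]$. So the function $e^{s^2t^2/2}\varphi_n(t)$, which equals one at $t=0$, has a derivative tending to zero uniformly on $[-T,T]$. Hence $\varphi_n(t)\to e^{-s^2t^2/2}$ for every $t$, and L\'evy's continuity theorem gives the lemma.
\end{proof}

We now turn to $F$. Its denominator is $S_n=\vv'\MZ\vv/(n-K_n)$. By \eqref{eq:var}, $\E S_n=1$ and $\Var(S_n)\le(\kappa+1)/(n-K_n)$, so $\sqrt n(S_n-1)=O_p(1)$. In particular, $\mathbb{P}(S_n=0)\to0$. Moreover,
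\[
\Y'\PZ\Y=\mu_n^2+2\pi'\Z'\vv+\vv'\PZ\vv,\qquad
\frac{\vv'\PZ\vv}{K_n}-S_n=\frac{Q_n}{\sqrt n\,\alpha_n(1-\alpha_n)} .
\]
When $S_n>0$, these give the exact identity
\[
S_n\sqrt n\left(F-1-\frac{\mu_n^2}{K_n}\right)
=\frac{Q_n}{\alpha_n(1-\alpha_n)}+\frac{2\sqrt n\,\pi'\Z'\vv}{K_n}-\frac{\mu_n^2}{K_n}\sqrt n\,(S_n-1).
\]
The second term on the right has mean zero and variance $4\mu_n^2/(\alpha_nK_n)\to0$, and the third is $o(1)\,O_p(1)$. Since $S_n\stackrel{p}{\to}1$, Lemma \ref{lem} and Slutsky's lemma give a centered normal limit with variance $s^2/\{\alpha^2(1-\alpha)^2\}$. This equals $\sigma_F^2$, because $s^2=(\omega-\alpha^2)\kappa+2\alpha-3\omega+\alpha^2$. \qed

\subsection{Proof of Corollary \ref{cor}}

A $\chi^2_{K_n}(\mu_0^2)$ variable has the law of $\sum_{j\le K_n}g_j^2+2\mu_0g_1+\mu_0^2$, with $g_j$ i.i.d.\ standard normal. As $\mu_0^2/K_n\to0$, the middle term is $o_p(\sqrt{K_n})$. The normal approximation to the central Chi-squared distribution then gives
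\[
q_\tau=K_n+\mu_0^2+\sqrt{2K_n}\,\big\{\Phi^{-1}(1-\tau)+o(1)\big\}.
\]
The test therefore rejects exactly when
\[
\sqrt n\left(F-1-\frac{\mu_0^2}{K_n}\right)>\sqrt{\frac2\alpha}\;\Phi^{-1}(1-\tau)+o(1),
\]
and Theorem \ref{thm} yields the first claim. Finally, $s^2=2\alpha(1-\alpha)+(\kappa-3)(\omega-\alpha^2)$. If $\omega=\alpha^2$ or $\kappa=3$, then $\sigma_F^2=2/\{\alpha(1-\alpha)\}$, which gives the second claim. \qed

\end{document}
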